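# $k$-Center Clustering with Outliers in Sliding Windows Using Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric $k$-center clustering with $z$ outliers, $k$ centers must serve all but $z$ input points within the smallest possible radius. We study the memory needed to approximate this problem on the $N$ most recent items of a stream, in an arbitrary metric of aspect ratio $\Delta$. For constant $\varepsilon$ and $\lambda$, Pellizzoni, Pietracaprina and Pucci obtained ratio $23+\varepsilon$ with $(1+\lambda)z$ outliers and $O((k+z)\log N\log\Delta)$ words. We obtain ratio $6+\varepsilon$ with a randomized algorithm that uses $O(k\log(2k)\log\Delta)$ words. This bound is independent of $z$ and $N$, and is optimal up to the factor $\log(2k)$. For deterministic algorithms of ratio $c>10$ with oracle access to distances, we show that the optimal dependence on $z$ is $z^{\Theta(1/c)}$. Finally, when no extra outliers are allowed, we obtain ratio $6+\varepsilon$ deterministically with $O(kz\log\Delta)$ words, and we prove a matching lower bound for every constant ratio.

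## 1 Introduction

When data arrive continuously, an analysis is often meant to reflect only the recent past. The *sliding window* model [12] formalizes this requirement. The input at any time is the set $W$ of the last $N$ arrivals, and the algorithm must describe it with far fewer than $N$ words.

The *$k$-center* problem asks for $k$ points of $W$ that minimize the largest distance from a point of $W$ to its nearest center. A single erroneous item can determine this objective. It is therefore common to let the solution ignore $z$ points, called *outliers* [8].

The number of erroneous items typically grows with the window. If $z$ is a fixed percentage of $N$, memory linear in $z$ saves only a constant factor over storing $W$. This paper determines how the memory of a constant-factor approximation has to depend on $z$. The answer changes according to whether a few extra outliers are tolerated and whether randomness is available.

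### 1.1 Related Work

Sequentially, $k$-center with outliers has a greedy 3-approximation [8] and LP-based 2-approximations [5, 16]. For insertion-only streams, McCutchen and Khuller [17] gave ratio $4+\varepsilon$ with $O(kz/\varepsilon)$ memory.

For sliding windows without outliers, Cohen-Addad, Schwiegelshohn and Sohler [11] gave ratio $6+\varepsilon$ with $O(k\varepsilon^{-1}\log\Delta)$ memory. Giliberti, Hajiaghayi and Monemizadeh [14] recently reached ratio $4+\varepsilon$ with $O(k^2\varepsilon^{-1}\log\Delta)$ memory. They also showed that ratio 4 requires $\Omega(\sqrt{kN})$ stored points for $k\ge2$.

Our starting point is the main theorem of Pellizzoni, Pietracaprina and Pucci [23]. Let $G=O(\beta^{-1}\log(2\Delta))$ be the number of radius guesses in a geometric grid of step $1+\beta$. Their deterministic algorithm has ratio $23+55\beta$, discards $(1+\lambda)z$ points, and uses $O(G(k+z)\log_{1+\lambda}N)$ words. For exactly $z$ outliers, its memory is $O(Gz(k+z)\log N)$. Bulboaca, Jamalabadi and Schwiegelshohn [4], as reported in [14], improved the latter result to ratio $6+\varepsilon$ and memory $O((k+z)z\varepsilon^{-1}\log\Delta)$.

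These are the best bounds we know of for general metrics. Uniform sampling in the style of [9] replaces $z$ by roughly $k\lambda^{-2}\log N$. This leaves a dependence on $N$, together with either the larger ratio of [23] or memory quadratic in $k$.

In doubling dimension $D$, the ratio in [23] drops to $3+\varepsilon$. De Berg, Monemizadeh and Zhong [2] maintain a $(1+\varepsilon)$-accurate sketch of size $O(kz\varepsilon^{-D}\log\Delta)$. The lower bounds in [1, 2] concern deterministic $(1+\varepsilon)$-approximations.

### 1.2 Our Contribution

We prove the following results for general metrics.

- **Memory independent of $z$ and $N$** (Theorem 1). A randomized algorithm has ratio $6(1+\beta)$ with $(1+\lambda)z$ outliers and uses $O(Gk\lambda^{-2}\log(2k/\lambda))$ words.
- **Deterministic memory sublinear in $z$** (Theorem 2). For constant $\lambda$, ratio $18(1+\beta)$ is achieved with $O(G(k+\sqrt{kz})\log(k+z))$ words. This improves both the ratio and the memory of [23]. For any ratio $c>10$, the dependence on $z$ can be reduced to $z^{O(1/c)}$.
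- **Exactly $z$ outliers** (Theorem 3). A deterministic algorithm has ratio $6(1+\beta)$ and uses $O(Gkz)$ words. This removes the quadratic term in $z$ from [4].
- **Lower bounds** (Theorems 4 and 5). For $k\ge2$ and long enough windows, every constant-factor algorithm needs $\Omega(k\min\{z,1/\lambda\}\log\Delta)$ words, even if it is randomized. A deterministic algorithm of ratio $c$ with oracle access to distances must store $\Omega(z^{2/c}/c)$ points, even if it may discard $2z$ points.

All our algorithms run in polynomial time. They build on the attraction points of [11] and on the weighted coresets of [23]. Three changes give the improvements. We open attraction points sparingly, and account for the points left unassigned. We place the weights so that the coreset has about as many outliers as the window. We then cluster the coreset with a procedure that uses only the diameters of the optimal clusters, so their centers need not be stored.

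### 1.3 Organization of the Paper

Section 2 fixes the notation. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 discusses what remains open.

## 2 Preliminaries

Stream items are distinguished by their arrival times, even when they occupy the same location. A memory word holds a point or an $O(\log N)$-bit integer. The *time-to-live* (TTL) of an item is the number of steps for which it will remain in $W$, and is stored as 0 after it expires. For randomized algorithms, the stream does not depend on the random choices.

### 2.1 Definition of the Problem

Let $1\le k,z<N$. We write $r^*$ for the least radius within which at most $k$ points of $W$ cover all but at most $z$ points of $W$.

**Definition 1.** A *$(c,\lambda)$-solution* is a set $X\subseteq W$ of at most $k$ points such that at most $(1+\lambda)z$ points of $W$ are farther than $cr^*$ from $X$.

When analyzing a query, we fix an optimal solution. It partitions $W$ into at most $z$ outliers and $k$ possibly empty *clusters*, each of diameter at most $2r^*$. The points of the clusters are called *inliers*.

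### 2.2 Guesses and Epochs

We assume that all nonzero distances lie in a known range $[d_{\min},d_{\max}]$, and set $\Delta=d_{\max}/d_{\min}$. For $\beta\in(0,1]$, let
$$\Gamma=\{0\}\cup\{d_{\min}(1+\beta)^i:0\le i\le\lceil\log_{1+\beta}\Delta\rceil\},\qquad G=|\Gamma|.$$

We keep one data structure for each guess $\gamma\in\Gamma$. On a query, it either rejects or returns at most $k$ points of $W$ that cover all but $(1+\lambda)z$ points within $c\gamma$. We output the answer of the smallest guess that does not reject.

The smallest guess $\gamma\ge r^*$ is at most $(1+\beta)r^*$. Hence, if this guess does not reject, the output is a $(c(1+\beta),\lambda)$-solution. From now on we consider a single guess.

Each data structure divides the stream into consecutive *epochs*, and processes each epoch from scratch. When an epoch *closes*, a new one begins. Only the summaries of the current and previous epochs are kept. A query is rejected if $W$ is not contained in these two epochs. This can happen only if $W$ contains an entire closed epoch.

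## 3 $k$-Center with $z$ Outliers

Subsection 3.1 constructs a weighted coreset, and Subsection 3.2 extracts a solution from it. Subsection 3.3 gives deterministic versions. In these three subsections, $\lambda\in(0,1]$ and $\eta=\lambda/6$. Subsection 3.4 treats $\lambda=0$.

### 3.1 Weighted Coreset Construction

#### 3.1.1 Algorithm

The construction depends on a number $R\ge2$ and on a *selection rule*. The rule designates at most $A$ points of each epoch as *anchors*, and decides when the epoch closes. Anchors are kept for as long as their epoch is, even after they expire. Each anchor owns a *group* of points, and each epoch has one further *residual group*.

A new point $x$ is processed as follows.

1. If no anchor of the current epoch is within $R\gamma$ of $x$, then $x$ is *submitted* to the rule, which may create anchors.
2. If some anchor of the current epoch is now within $R\gamma$ of $x$, then $x$ joins the group of the first such anchor. Otherwise, it joins the residual group.
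3. The epoch closes if the rule requests it.

**Histograms.** Each group is summarized by an exponential histogram [12] with restricted bucket sizes. Let
$$g=\lceil\eta z/(8A)\rceil,\qquad q=\lceil4/\eta\rceil.$$
Let $\omega$ be the largest of $g,2g,4g,\dots$ that does not exceed $\max\{1,\eta z\}$. It exists because $g\le\max\{1,\eta z\}$, and it satisfies
$$\omega>\eta z/2,\qquad \omega-1\le\eta z,\qquad \omega/g\le8A.\tag{1}$$

New points of a group enter an open bucket, which becomes *full* when it has $g$ points. Whenever there are $q+2$ full buckets of the same size, the two oldest are merged if that size is below $\omega$, and are discarded if it equals $\omega$.

For each bucket we store its size, the TTL of its oldest point, and one of its points, called its *representative*. In the randomized algorithm, the open bucket uses reservoir sampling, and a merge keeps one of the two representatives by a fair coin, as in [3]. These coins are independent of the selection rule. Thus, conditioned on the groups, the representatives of the stored buckets are independent and uniform in their buckets.

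By (1), there are $O(\log(2A))$ bucket sizes. The anchors and histograms therefore occupy
$$O(\lambda^{-1}A\log(2A))\tag{2}$$
words. The *coreset* $T$ consists of the full buckets of non-residual groups that lie entirely in $W$. Each is weighted by its size.

**The random rule.** This rule opens anchors at random, in the manner of Meyerson [18]. Let
$$R=2,\qquad p=\min\{1,8k/(\eta z)\},\qquad A=k+\lceil4pz\rceil.$$
Each submitted point becomes an anchor independently with probability $p$. The epoch closes when it has $A$ anchors. The same rule with $p=1$ is called the *greedy rule*.

#### 3.1.2 Analysis

For a group $H$, let $w(H)=|H\cap W|$. Let $\tilde w(H)\le w(H)$ be the total size of its stored full buckets that lie entirely in $W$.

**Lemma 1.** *If $\tilde w(H)\le2z$, then $w(H)\le(1+\eta)\tilde w(H)+2(g-1)$.*

*Proof.* Once two buckets of size $\sigma$ have been merged or discarded, at least $q$ buckets of size $\sigma$ are always present. They are newer than every larger or discarded bucket. If a point of a discarded bucket were in $W$, we would thus have $\tilde w(H)\ge q\omega>2z$.

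Hence every uncounted point of $H\cap W$ lies in the open bucket, or in the single full bucket, if any, that straddles the start of $W$. The open bucket contributes at most $g-1$. So does the straddling bucket if its size is $g$. If its size is $2\sigma>g$, then $\tilde w(H)\ge q\sigma$, and it contributes at most $2\tilde w(H)/q\le\eta\tilde w(H)$. ∎

We say that the selection rule *succeeds* on $W$ if:

- **(S1)** no closed epoch is contained in $W$;
- **(S2)** at most $\eta z$ inliers belong to residual groups.

**Lemma 2.** *Let $\gamma\ge r^*$. The greedy rule always succeeds, and the random rule succeeds with probability at least $1/2$.*

*Proof.* The anchors of an epoch are pairwise more than $2\gamma$ apart, so at most $k$ of them are inliers. A closed epoch contained in $W$ therefore has at least $4pz$ outlier anchors. For $p=1$ this is impossible, and the residual groups are empty.

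Let $p<1$. The expected number of outliers that become anchors is at most $pz$. By Markov's inequality, (S1) fails with probability at most $1/4$.

Let $E_1$ be the epoch containing the oldest point of $W$, and let $E_2$ be the next epoch. Fix a cluster $K$ and one of these two epochs. Whether a point belongs to that epoch and is submitted depends only on earlier coins. Once a point of $K$ becomes an anchor, no further point of $K$ is submitted in the epoch. So the expected number of residual points of $K$ in the epoch is at most $1/p$.

Summing over clusters and both epochs gives $2k/p=\eta z/4$. With probability at least $3/4$, the two epochs thus have at most $\eta z$ residual inliers. Under (S1), they contain all of $W$. A union bound completes the proof. ∎

### 3.2 Computation of the Solution from the Coreset

The next procedure uses the ordered rounding step of [5, 16] within the round-or-cut scheme of [6]. We replace the ellipsoid method by a perceptron update [22], so that a query also runs in linear memory.

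The input consists of $n$ points with integer weights $1\le w(v)\le\omega$, a radius $\rho$, and an integer $\zeta\ge0$.

**Procedure** $\mathrm{cover}(T,\rho,\zeta,\omega)$. Set $y(v)=0$ for all $v\in T$. Repeat the following round $4n^3+1$ times, and reject if no round returns.

1. Scan $T$ in nondecreasing order of $y$. Assign each point to an earlier *pivot* within distance $\rho$, if there is one. Otherwise, make it a pivot and assign it to itself.
2. Let $m(v)$ be the weight assigned to $v$, which is zero for non-pivots. Let $X$ consist of the $k$ pivots with largest $m$, or of all pivots if there are fewer. Let $U=\sum_{v\notin X}m(v)$.
3. If $U<\zeta+\omega$, return $X$.
4. Let $\mu=\max_{v\notin X}m(v)$ and $e(v)=\min\{m(v),\mu\}-w(v)$. Replace each $y(v)$ by $\max\{0,y(v)+e(v)\}$.

**Lemma 3.** *The procedure uses $O(n)$ words and $O(n^5)$ time. If it returns $X$, the points farther than $\rho$ from $X$ weigh at most $\zeta+\omega-1$. It does not reject if $T$ can be partitioned into $k$ sets of diameter at most $\rho$ and a set $Z$ of weight at most $\zeta$.*

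*Proof.* The first two claims are immediate. For the third, let $\chi$ be the indicator vector of $Z$, and consider a round that does not return.

We have $\sum_v\min\{m(v),\mu\}=k\mu+U$. Pivots are pairwise more than $\rho$ apart, so at most $k$ of them lie outside $Z$. Therefore
$$\langle e,\chi\rangle\ge U-\zeta\ge\omega.$$
Every point has a $y$-value at least that of its pivot, and $y\ge0$. Therefore
$$\langle e,y\rangle\le\sum_vm(v)y(v)-\sum_vw(v)y(v)\le0.$$
Also, $\|e\|_2\le\|e\|_1\le2n\omega$.

Truncation at zero neither decreases the inner product with $\chi$ nor increases the norm. After $i$ rounds that do not return, we thus have
$$\langle y,\chi\rangle\ge i\omega,\qquad\|y\|_2^2\le4in^2\omega^2.$$
Since $\|\chi\|_2^2\le n$, the Cauchy–Schwarz inequality gives $i\le4n^3$. ∎

To answer a query, let $\tilde w_0$ be the sum of $\tilde w$ over the two residual groups, and set
$$\zeta=\lfloor(1+2\eta)z\rfloor-\tilde w_0.$$
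Reject if $\zeta<0$. Otherwise, give each bucket of $T$ a position and run $\mathrm{cover}(T,\rho,\zeta,\omega)$. Return the representatives of the chosen buckets, which belong to $W$. The positions and $\rho$ are specified in the proofs below.

A group is *served* if one of its buckets in $T$ is positioned within $\rho$ of a chosen bucket. Residual groups are never served.

**Lemma 4.** *If the query is not rejected, at most $(1+\lambda)z$ points of $W$ belong to unserved groups.*

*Proof.* By Lemma 3 and (1), the values $\tilde w(H)$ of the unserved groups sum to at most
$$\tilde w_0+\zeta+\omega-1\le(1+3\eta)z\le2z.$$
So Lemma 1 applies to each of them. There are at most $2(A+1)\le4A$ groups. The number of points in question is therefore at most
$$(1+\eta)(1+3\eta)z+8A(g-1)\le(1+5\eta+3\eta^2)z\le(1+\lambda)z.\qquad∎$$

We also need an inequality of Feige [13]. If $Y$ is a sum of independent nonnegative random variables, each of expectation at most 1, then
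$$\Pr[Y<\mathbb E Y+1]\ge1/13.\tag{3}$$

**Theorem 1.** *Let $\beta,\lambda\in(0,1]$ and $\delta\in(0,1/2]$. There is a randomized sliding window algorithm that, at any given time, returns a $(6(1+\beta),\lambda)$-solution with probability at least $1-\delta$. Its memory is $O(G\lambda^{-1}A\log(2A)\log(1/\delta))$, where $A=O(k+\min\{z,k/\lambda\})$. In particular, it uses*
$$O\!\left(G\,\frac{k}{\lambda^2}\,\log\frac{2k}{\lambda}\,\log\frac1\delta\right)$$
*words. The update time is linear, and the query time polynomial, in the memory size.*

*Proof.* Use the random rule, position each bucket at its representative, and take $\rho=2\gamma$.

Every non-residual group has diameter at most $4\gamma$. Hence all points of a served group are within $6\gamma$ of a returned center. By Lemma 4, any answer covers all but $(1+\lambda)z$ points within $6\gamma$, whatever the random choices.

Now let $\gamma\ge r^*$. Condition on an outcome of the rule's coins for which the rule succeeds. By (S1), the window lies in the stored epochs. Let $z_0$ be the number of outliers in residual groups. By (S2),
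$$\tilde w_0\le z_0+\eta z.$$

Let $V$ be the total weight of the buckets of $T$ whose representatives are outliers. The expected contribution of a bucket equals the number of outliers it contains. Thus $\mathbb EV\le z-z_0$. The contributions are independent and at most $\omega$. Applying (3) to $V/\omega$, and using integrality, we obtain with probability at least $1/13$ that
$$V\le z-z_0+\omega-1\le z-z_0+\eta z.$$

In this event, the integer $V+\tilde w_0$ is at most $(1+2\eta)z$, so $0\le V\le\zeta$. All other buckets are positioned at inliers, and so form $k$ sets of diameter at most $2\gamma$. By Lemma 3, the query is not rejected.

By Lemma 2, a guess $\gamma\ge r^*$ therefore answers with probability at least $1/26$. Run $\lceil26\ln(1/\delta)\rceil$ independent copies for each guess, and reject the guess only if all copies do. The ratio follows from Subsection 2.2, and the resource bounds follow from (2) and Lemma 3. ∎

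Recall that a metric has doubling dimension at most $D$ if every ball is covered by at most $2^D$ balls of half its radius.

**Corollary 1.** *If the doubling dimension is at most a known value $D$, the ratio in Theorem 1 can be reduced to $2+10\beta$. In the resource bounds, $k$ is replaced by $k'=\lceil k(2/\beta)^D\rceil$.*

*Proof.* Build the coreset with $k'$ and $\beta\gamma$ in place of $k$ and $\gamma$. For $\gamma\ge r^*$, the inliers split into $k'$ sets of diameter at most $2\beta\gamma$, which is all that the proof of Lemma 2 requires. Answer queries with $k$ centers and $\rho=2\gamma$, as before. Non-residual groups now have diameter at most $4\beta\gamma$, so the ratio is $(2+4\beta)(1+\beta)\le2+10\beta$. ∎

### 3.3 Deterministic Algorithms

Randomness was used to choose both the representatives and the anchors. The first use is easy to remove.

**Lemma 5.** *Suppose that a deterministic rule with parameters $R$ and $A$ succeeds whenever $\gamma\ge r^*$. Then a $((4R+2)(1+\beta),\lambda)$-solution can be maintained deterministically. The memory per guess is (2) plus the memory of the rule.*

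*Proof.* Choose representatives arbitrarily. Position each bucket at the anchor of its group, and take $\rho=(2R+2)\gamma$. A point of a served group is within $R\gamma+\rho+R\gamma=(4R+2)\gamma$ of a returned representative. Lemma 4 bounds the number of other points.

Let $\gamma\ge r^*$, and define $z_0$ as above. If two non-residual groups meet the same cluster, their anchors are within $\rho$. The buckets of $T$ whose groups meet no cluster contain only outliers. Their weight is at most $z-z_0$, which is at most $\zeta$ by (S2). By (S1) and Lemma 3, the query is not rejected. ∎

We give two rules. Both close an epoch at its $2z$-th submission. For such a rule, it suffices to prove that, when $\gamma\ge r^*$,
$$\text{at most }\eta z/2\text{ inliers are submitted in any epoch.}\tag{4}$$
Indeed, an epoch contained in $W$ then has at most $z+\eta z/2<2z$ submissions, which gives (S1). So $W$ meets at most two epochs, which gives (S2).

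#### 3.3.1 The Bundle Rule

The first rule combines hierarchical merging [15] with batch discarding in the style of Misra and Gries [20].

**Lemma 6.** *For every constant integer $h\ge1$, there is a deterministic rule that succeeds whenever $\gamma\ge r^*$, with*
$$R\le3^{h-1}+1,\qquad A=O\!\left(k+\min\{z,(k/\lambda)^{1-1/h}z^{1/h}\}\right).$$
*The rule uses $O(A)$ words.*

*Proof.* Let $y=\eta z/(4k)$. If $y<1$, the greedy rule meets the bounds. Otherwise, set
$$R=3^{h-1}+1,\qquad b=\lfloor y^{1/h}\rfloor,\qquad m=\lceil8kb/\eta\rceil.$$

A *level-$i$ bundle* consists of $b^i$ submitted points, all within $(3^i-1)\gamma$ of one of them, its *leader*. Only the leader is stored. Each submitted point forms a level-0 bundle. The leader of a level-$(h-1)$ bundle becomes an anchor.

Each level $i<h-1$ has a buffer. When a level-$i$ bundle is formed, we look in this buffer for $b-1$ bundles whose leaders are within $2\cdot3^i\gamma$ of the new leader. If they exist, we remove them and merge them with the new bundle, keeping the new leader. The triangle inequality shows that the result is a level-$(i+1)$ bundle. Otherwise, the new bundle enters the buffer. A buffer that reaches $m$ bundles is emptied, and those bundles are discarded.

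Fix a cluster $K$. Two level-$i$ bundles meeting $K$ have leaders within
$$2(3^i-1)\gamma+2\gamma=2\cdot3^i\gamma.$$
So a buffer never holds $b$ such bundles, since the last one would have been merged on arrival. It follows that at most a fraction $b/m$ of all discarded points belong to $K$. It also follows that the buffers together account for at most $\sum_{i<h-1}(b-1)b^i=b^{h-1}-1$ points of $K$.

Once a bundle meeting $K$ reaches level $h-1$, its leader is within $R\gamma$ of all of $K$, and no further point of $K$ is submitted. Thus, just before the last submission from $K$, all earlier ones are in buffers or have been discarded. The number of submissions from $K$ is therefore at most
$$b^{h-1}+2zb/m\le2y=\eta z/(2k).$$
This proves (4).

There are at most $2z/b^{h-1}=O((k/\eta)y^{1/h})$ anchors, and the buffers take $O(hm)=O((k/\eta)y^{1/h})$ words. Since $y\ge1$, this gives the stated bounds. ∎

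#### 3.3.2 The Block Rule

The radius of a bundle triples at each level because leaders are compared with other leaders. To make the growth additive, we evaluate candidates against the original points, as in the sequential 1-center algorithm of Narayanan [21].

In one pass, we cannot tell how much the neighborhoods of different candidates overlap. We therefore treat two kinds of points separately. A point near few candidates is counted by all of them. A point near many candidates is handled by a small subset of the candidates, chosen by the second-moment method [10].

**Lemma 7.** *For every integer $h\ge1$, there is a deterministic rule with $R\le2h$ that succeeds whenever $\gamma\ge r^*$. Both its memory and the quantity (2) are at most $(2hk/\lambda)^{O(1)}z^{3/(h+1)}$.*

*Proof.* Set $\theta=\eta/(16h)$. Let $b$ be the least power of two that is at least $\max\{k/\theta,z^{1/(h+1)}\}$. Put $\tau=2b/\theta$, and let $s$ be the least power of two that is at least $2k\tau/\theta$. Thus $s=O(kb/\theta^2)$.

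If $s>\theta z/k$, use the greedy rule, which has $A=O(ks/\theta)$. Otherwise, take $R=2h$, and let $\ell\ge0$ be the largest integer with $sb^\ell\le\theta z/k$. Since $s\ge b$ and $z\le b^{h+1}$, we have $\ell+1\le h$.

*Test sets.* Let $\mathbb F$ be the field with $bs$ elements. Fix an $\mathbb F_2$-linear map $\phi$ from $\mathbb F$ onto a space with $2b$ elements. For each $u\in\mathbb F\setminus\{0\}$ and each $v$ in that space, define the *test set*
$$\{i\in\mathbb F:\phi(ui)=v\}.$$
It has $s/2$ elements. For uniform $(u,v)$, a given element belongs to it with probability $1/(2b)$. Two distinct elements both belong to it with probability
$$\frac1{2b}\cdot\frac{s/2-1}{bs-1}\le\frac1{(2b)^2}.$$
So the size of its intersection with a fixed set has variance at most its mean. By Chebyshev's inequality, a set of more than $\tau$ elements is disjoint from at most a fraction $2b/\tau=\theta$ of the test sets.

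*The rule.* For $0\le j\le\ell$, divide the submissions of the epoch into consecutive *level-$j$ blocks* of $sb^j$ points. On completion, each block outputs at most $s$ points. A level-0 block outputs all its points. The outputs of level-$\ell$ blocks become anchors.

A level-$j$ block with $j\ge1$ keeps a *pool* with $bs$ positions, indexed by $\mathbb F$. The pool receives the outputs of the $b$ sub-blocks as they are completed. The block also keeps a counter for each position and for each test set.

When a point $x$ is submitted, its *neighbors* are the currently occupied positions whose points are within $2j\gamma$ of $x$.

- If $x$ has at most $\tau$ neighbors, it is *light*, and increments the counter of each neighbor.
- Otherwise, it is *heavy*, and increments the counter of each test set that contains none of its neighbors.

On completion, the block outputs the points in the $s/2$ positions with the largest counters. It also outputs the points in the test set with the smallest counter. Empty positions are ignored.

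*Correctness.* Say that a complete level-$j$ block *hits* a cluster $K$ if one of its outputs is within $2j\gamma$ of some point of $K$. That output is then within $2(j+1)\gamma$ of every point of $K$.

Consider a complete level-$j$ block $Y$ with $j\ge1$. Call an inlier of $Y$ *lost in $Y$* if its sub-block hits its cluster but $Y$ does not. We claim that at most $3\theta|Y|$ inliers are lost in $Y$.

Let $K$ be a cluster with a lost point. Take the first sub-block that hits $K$, and let $a$ be a pool position witnessing this. Every point of $K$ in a later sub-block has $a$ as a neighbor. The lost points of $K$ are of three kinds.

1. Points in that first sub-block. There are at most $|Y|/b\le\theta|Y|/k$ of them.
2. Later light points. Each increments the counter of $a$. The position counters sum to at most $\tau|Y|$. Since $Y$ does not hit $K$, position $a$ is not among the $s/2$ selected by their counters. So there are at most $2\tau|Y|/s\le\theta|Y|/k$ such points.
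3. Later heavy points. Since $Y$ does not hit $K$, none has a neighbor in the selected test set. Each therefore increments that set's counter. This counter is at most the average over the test sets, which is at most $\theta|Y|$. This bound holds for all clusters together.

Summing over the clusters proves the claim.

Every complete level-0 block hits the clusters of its inliers. So if a complete level-$\ell$ block does not hit the cluster of one of its inliers, that inlier is lost at some level. There are at most $\ell\cdot3\theta\cdot2z$ such inliers.

After a level-$\ell$ block hits $K$, no further point of $K$ is submitted. These blocks, together with the last incomplete block, account for at most $(k+1)sb^\ell\le2\theta z$ further inliers. The total is at most $8h\theta z=\eta z/2$, which proves (4).

*Memory.* By the maximality of $\ell$, there are at most
$$2z/b^\ell<2ksb/\theta=O(k^2b^2/\theta^3)$$
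anchors. The last bound also covers the greedy case, and gives $\log(2A)=O(\log b)$. The pools and counters take $O(hb^2s)=O(hkb^3/\theta^2)$ words. The statement follows from $b\le2(k/\theta)z^{1/(h+1)}$. ∎

Combining Lemma 5 with Lemmas 6 and 7 gives the following result.

**Theorem 2.** *Let $\beta,\lambda\in(0,1]$, and let $h\ge1$ be an integer. There are deterministic sliding window algorithms that return, at every time:*

*(a) a $((4\cdot3^{h-1}+6)(1+\beta),\lambda)$-solution, using $O(G\lambda^{-1}A\log(2A))$ words for constant $h$, where*
$$A=k+\min\{z,(k/\lambda)^{1-1/h}z^{1/h}\};$$

*(b) a $((8h+2)(1+\beta),\lambda)$-solution, using $G\,(2hk/\lambda)^{O(1)}z^{3/(h+1)}$ words.*

*Updates and queries take time polynomial in the memory size.*

For $h=1$ and $h=2$, part (a) gives ratios $10(1+\beta)$ and $18(1+\beta)$. Its memory never exceeds that of [23] by more than a constant factor.

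### 3.4 Exactly $z$ Outliers

A point can be forgotten safely if $z+1$ newer points near it are stored, because one of them must be covered [2]. Keeping $z+1$ such witnesses for each of $k+z$ anchors takes memory quadratic in $z$. We instead give each anchor a single representative, and require $z+1$ anchors near each forgotten point.

Each anchor $a$ has a representative $r(a)$ within distance $2\gamma$. Distinct anchors have distinct representatives. A new point $p$ is processed in the current epoch as follows.

1. If at most $z$ anchors are within $2\gamma$ of $p$, make $p$ an anchor and set $r(p)=p$. Close the epoch if it now has $(k+1)(z+1)$ anchors.
2. Otherwise, set $x=p$. Scan the anchors once, ordered from the newest representative to the oldest at the start of the scan. Whenever the scanned anchor $a$ is within $2\gamma$ of $x$, exchange $x$ and $r(a)$. At the end, forget $x$ unless it is an anchor.

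Since $x$ is always newer than the representatives still to be scanned, each exchange makes $r(a)$ newer. Keeping the representatives in a list sorted by arrival gives linear update time.

**Lemma 8.** *For every forgotten point $x$ of a stored epoch, that epoch has $z+1$ representatives that are newer than $x$ and within $4\gamma$ of it.*

*Proof.* Since $x$ did not become an anchor, at least $z+1$ anchors were within $2\gamma$ of it on arrival. In particular, it became a representative during its own scan.

Consider the later scan at the end of which $x$ was forgotten, and let $a$ be the anchor from which it was taken. No anchor scanned after $a$ is within $2\gamma$ of $x$, since this would have caused another exchange. The anchor $a$, and all anchors scanned before it, now have representatives newer than $x$.

So the $z+1$ anchors near $x$ all have newer representatives, and this remains true afterwards. The representatives are distinct, and they are within $4\gamma$ of $x$. ∎

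**Theorem 3.** *There is a deterministic sliding window algorithm that returns a $(6(1+\beta),0)$-solution at every time, using $O(Gkz)$ words. The update time is linear, and the query time polynomial, in the memory size.*

*Proof.* Let $T$ consist of the anchors and representatives of the two stored epochs that belong to $W$, with unit weights. Then $|T|\le4(k+1)(z+1)$. Run $\mathrm{cover}(T,2\gamma,z,1)$.

Suppose that it returns $X$. At most $z$ points of $T$ are farther than $2\gamma$ from $X$. By Lemma 8, each point of $W\setminus T$ is within $4\gamma$ of $z+1$ points of $T$, and hence within $6\gamma$ of $X$.

Now let $\gamma\ge r^*$. A cluster contains at most $z+1$ anchors of any epoch, because a further one would have $z+1$ earlier anchors within $2\gamma$. An epoch contained in $W$ thus has at most $k(z+1)+z$ anchors, and is not closed. Finally, the optimal solution induces a partition of $T$ as required by Lemma 3. So the query is not rejected. ∎

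## 4 Lower Bounds

### 4.1 Randomized Algorithms

The first bound combines stages of decreasing scale, as in [2], with the augmented indexing argument of [19]. It applies even when the algorithm reports only the centers. We interpret $1/0$ as infinity.

**Theorem 4.** *Let $k\ge2$, $\lambda\in[0,1]$ and $c\ge1$. Let $L\ge1$ be an integer and $N\ge(12kzL)^2$. There is a metric space with $kL+1$ points and aspect ratio at most $(2c)^{2L}$ with the following property. Any algorithm that, at each time, returns a $(c,\lambda)$-solution with probability at least $2/3$ needs*
$$\Omega(k\min\{z,1/\lambda\}\,L\log N)$$
*bits of memory.*

*Proof.* The space has an *origin* of height 0. For each $j=1,\dots,L$, it has $k-1$ *sites* of height $(2c)^{2j}$ and one *probe* of height $(2c)^{2j-1}$. The distance between two distinct points is the larger of their heights.

Put $g=\lfloor\lambda z\rfloor+1$ and $f=\lfloor z/g\rfloor+1$. Then $f\ge\frac12\min\{z,1/\lambda\}$ and $fg\le3z$. Let $M$ be the largest power of two with $L(k-1)fgM\le N/2$. We have $M\ge N/(12kzL)\ge\sqrt N$.

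The stream begins with stages $j=L,L-1,\dots,1$. Stage $j$ has $f$ consecutive *frames* for each of its sites. A frame consists of $M$ *slots* of $g$ items, numbered from 0. One slot, chosen independently and uniformly, holds copies of the site. The other slots hold the origin. The slot numbers form a uniform string of $L(k-1)f\log_2M$ bits.

Fix a frame of a site $a$ in stage $j$, and a slot number $v$. We show how to decide, from the memory state after this prefix, whether the chosen slot is at least $v$.

Let $u\le f-1$ be the number of later frames of $a$. Append $z-ug\ge0$ copies of $a$. Then append $2z+1$ copies of each other site of stage $j$, of its probe, and of the origin. These are at most $4kz\le N/2$ items. Finally, append copies of the origin until the window begins at slot $v$ of the frame, and query the algorithm.

- If the chosen slot is below $v$, the window has exactly $z$ copies of $a$. The other $k-2$ sites, the probe and the origin show that $r^*\le(2c)^{2j-2}$. A $(c,\lambda)$-solution must cover these $k$ locations within a radius below the height of the probe. This takes $k$ distinct centers, none of which is $a$.
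- Otherwise, the window has $z+g>(1+\lambda)z$ copies of $a$. The $k-1$ sites and the origin show that $r^*\le(2c)^{2j-1}$. A $(c,\lambda)$-solution must cover $a$ within a radius below its height, so it must contain $a$.

The test is thus answered correctly with probability at least $2/3$. Given the more significant bits of a slot number, one such test determines its next bit. By the chain rule and Fano's inequality, the memory state carries at least $1-H_2(1/3)>0$ bits of information per bit of the string, where $H_2$ is the binary entropy. ∎

A point of this space fits in $O(\log N)$ bits. For constant $c$, we therefore obtain a lower bound of $\Omega(k\min\{z,1/\lambda\}\log\Delta)$ words. For constant $\beta$, the memory in Theorem 3 is optimal. For constant $\beta$, $\lambda$ and $\delta$, the memory in Theorem 1 is optimal up to a factor $O(\log k)$.

### 4.2 Deterministic Algorithms

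We use the *distance-oracle model* of [11, 14]. An algorithm can evaluate distances only among the points it retains and the new arrival, and can output only retained points. All algorithms in Section 3 work in this model. The lower bound counts only retained points and allows unlimited other memory.

The proof hides a good center among the forgotten points, in the spirit of Chang's query lower bound for the metric 1-median [7].

**Theorem 5.** *Let $k\ge2$, $z\ge3$ and $N\ge3(k+1)z$. Let $h\ge1$ be an integer and $c<2h+2$. A deterministic distance-oracle algorithm that always returns a $(c,1)$-solution must retain more than*
$$\frac{\lfloor(z/3)^{1/h}\rfloor}{10h}$$
*points, even on streams of aspect ratio at most $2h+2$.*

*Proof.* Put $b=\lfloor(z/3)^{1/h}\rfloor$ and $H=2h+2$. Suppose that at most $m\le b/(10h)$ points are retained between steps. Let $n=b^h\lceil3z/b^h\rceil$, so that $3z\le n\le10z/3$.

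The stream has $N$ items in three consecutive parts:

1. copies of $k-1$ *sites*, at least $2z+1$ of each;
2. $m+1$ *decoys*;
3. $n$ *main points*, divided, for each $0\le j\le h$, into consecutive level-$j$ blocks of $b^j$ points.

Define an ultrametric $u$ as follows. Two main points whose smallest common block has level $j$ are at distance $2j$. Copies of the same site coincide. All other pairs of distinct items are at distance $H$.

Run the algorithm on $u$, and let $X$ be its final output. Let $o$ be a decoy that is not retained at the end of the second part.

For $1\le j\le h$, call a level-$(j-1)$ block *spoiled* if one of its points is retained after the last step of the enclosing level-$j$ block. At most $m$ of the $b$ sub-blocks of a block are spoiled. If $X$ contains exactly one main point, also declare the level-$h$ block of that point spoiled.

Let $K$ consist of the main points that lie in no spoiled block. At most $hmn/b+b^h\le2z/3$ main points lie outside $K$, so $|K|>2z$. Define
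$$f(x)=\min\{u(x,o),\,1+u(x,K)\},\qquad d(x,y)=\min\{u(x,y),\,f(x)+f(y)\}.$$
The function $f$ is nonnegative and 1-Lipschitz with respect to $u$, so $d$ satisfies the triangle inequality. It vanishes at $o$, is at least 1 elsewhere, and equals 1 on $K$. It equals $H$ on the sites and on the other decoys. Thus $d$ is a metric with nonzero distances in $[1,H]$.

We claim that $d(x,y)=u(x,y)$ whenever $x$ is retained at the arrival of $y$. This is clear if either point is a site or a decoy other than $o$. By the choice of $o$, this case includes all such pairs that involve $o$.

Otherwise, both are main points, and $u(x,y)=2i$ for some $1\le i\le h+1$. If $i=1$, then $f(x)+f(y)\ge2$. If $i\ge2$, then $x$ was retained beyond the end of its level-$(i-1)$ block, so its level-$(i-2)$ block is spoiled. Hence $u(x,K)\ge2(i-1)$, and
$$f(x)+f(y)\ge(2i-1)+1=2i.$$
This proves the claim. The algorithm therefore also outputs $X$ on the metric $d$.

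Under $d$, the sites and $o$ cover all but $m+2z/3\le z$ items within radius 1. So $r^*\le1$, and $cr^*<H$.

Each site is at distance $H$ from every other location, so $X$ must contain all $k-1$ sites. Its remaining point, if any, is not $o$. If that point is a main point, its level-$h$ block avoids $K$. Thus every $x\in X$ has $u(x,K)=f(x)=H$. All the more than $2z$ points of $K$ are then at distance $H$ from $X$, a contradiction. ∎

Fix $c>10$, $k\ge2$, $\lambda\in(0,1]$ and $\Delta\ge c+2$. Apply Theorem 5 with $h=\lfloor c/2\rfloor$. Apply Theorem 2(b) with the largest $h$ such that $8h+2<c$, and with $\beta$ small enough. The optimal deterministic memory for ratio $c$ then lies between $\Omega(z^{2/c})$ and $O(z^{24/(c-2)})$.

## 5 Conclusions

For constant approximation ratios in general metrics, the memory depends on $z$ in three different ways. It is linear in $z$ when the outlier budget is strict. With a constant relative excess of outliers, it is $z^{\Theta(1/c)}$ for deterministic distance-oracle algorithms of ratio $c>10$, and it is independent of $z$ for randomized algorithms.

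Several gaps remain. Theorems 1 and 4 differ by a factor $\lambda^{-1}\log(2k/\lambda)$ when $\lambda\ge1/z$, and the constant in the deterministic exponent is not determined. We do not know whether a ratio below 6 is possible with memory nearly linear in $k$, even without outliers. Unlike [23], we assume that the range of distances is known. Our query procedure also has a higher polynomial degree than theirs, and we have not evaluated it experimentally.

## References

[1] M. de Berg, L. Biabani, M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

[2] M. de Berg, M. Monemizadeh, Y. Zhong. $k$-center clustering with outliers in the sliding-window model. *ESA*, 2021.

[3] V. Braverman, R. Ostrovsky, C. Zaniolo. Optimal sampling from sliding windows. *PODS*, 2009.

[4] Bulboaca, Jamalabadi, Schwiegelshohn, 2026. Cited from the account in [14], where it appears as [BJS26].

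[5] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. *ACM Trans. Algorithms*, 2020.

[6] D. Chakrabarty, M. Negahbani. Generalized center problems with outliers. arXiv:1805.02217, 2018.

[7] C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. *ACM Trans. Comput. Theory*, 2018.

[8] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[9] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. *STOC*, 2003.

[10] B. Chor, O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 1989.

[11] V. Cohen-Addad, C. Schwiegelshohn, C. Sohler. Diameter and $k$-center in sliding windows. *ICALP*, 2016.

[12] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

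[13] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.

[14] J. Giliberti, M. Hajiaghayi, M. Monemizadeh. Optimal bounds for sliding-window $k$-center. arXiv:2612.12019, 2026.

[15] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE Trans. Knowl. Data Eng.*, 2003.

[16] D. Harris, T. Pensyl, A. Srinivasan, K. Trinh. A lottery model for center-type problems with outliers. *ACM Trans. Algorithms*, 2019.

[17] R. McCutchen, S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. *APPROX*, 2008.

[18] A. Meyerson. Online facility location. *FOCS*, 2001.

[19] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

[20] J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 1982.

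[21] S. Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. *APPROX*, 2018.

[22] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[23] P. Pellizzoni, A. Pietracaprina, G. Pucci. $k$-center clustering with outliers in sliding windows. *Algorithms* 15(2):52, 2022. arXiv:2201.02448.
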